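# Exact Worst-Case Rates of the Triangle Section and Improved Golden Section Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evaluations of a univariate convex function confine its minimizer to an *interval of uncertainty* and its minimum value to a *range of uncertainty*. Den Boef and den Hertog proved that their triangle section method halves the range in any two consecutive evaluations. We determine the exact worst-case rate. Once the best point is interior, any $n$ consecutive evaluations multiply the range by at most $10^{-(n-1)/4}$. This bound is best possible whenever $n-1$ is a multiple of four.

We also prove a lower bound for all deterministic methods. If a method guarantees an interval of length $O(\tau^k)$ after $k$ evaluations, where $\tau=(\sqrt5-1)/2$, then it cannot guarantee a rate better than $\tau$ for the range over all stretches of consecutive evaluations. The improved golden section method, with a fixed convention for one degenerate case, attains this rate.

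**Keywords:** convex optimization, golden section, line search, lower bound, worst-case analysis.

## 1 Introduction

A line search that uses only function values can aim at a short interval containing the minimizer, or at a short range containing the minimum value. For unimodal functions the first aim was settled by Kiefer [5]. The best reduction rate per evaluation is $\tau=(\sqrt5-1)/2\approx0.618$. Witzgall [7] showed how to use convexity inside a Fibonacci search, and that this does not improve the worst case. He suggested that for convex functions the second aim is the more natural one. Optimal search for convex functions was also studied by Chernous'ko [3].

Den Boef and den Hertog [2] gave a method for each aim. Their *improved golden section method* reduces the interval at rate $\tau$. Their *triangle section method* halves the range in any two consecutive evaluations, which gives the rate $2^{-1/2}\approx0.707$. Their experiments did not single out either method as the better one. Later, DeVore and Temlyakov [4] and Orseau and Hutter [6] analysed methods that halve the interval in two evaluations, the latter using the same bounds from convexity as [2]. Bachoc et al. [1] proved exponential error bounds, without sharp rates, in a more general model.

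In this paper we ask how far the two guarantees of [2] can be improved. Let $\Delta^k$ be the size of the range after $k$ evaluations, counted from a moment at which the best point is interior. The *range rate* of a method is the infimum of all $\beta$ for which there is a constant $C$ with

$$\Delta^{k+n}\le C\beta^n\Delta^k\qquad\text{for all convex } f \text{ and all } k,n\ge0. \tag{1}$$

This is the type of guarantee given by Theorem 2 of [2]. It must hold from every stage $k$ onwards.

We show that the range rate of the triangle section method is exactly $10^{-1/4}\approx0.562$. In the worst case the method thus gains one decimal digit per four evaluations. This rate is better than $\tau$, whereas the previously known bound was worse than $\tau$.

One would then like a method that combines this guarantee with the golden section guarantee for the interval. We prove that no deterministic method does. Every such method whose interval is uniformly $O(\tau^k)$ has range rate at least $\tau$, however large the implied constant. The improved golden section method has range rate exactly $\tau$, so it is optimal in this class.

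Section 2 fixes the notation. Section 3 contains the general lower bound and the guarantees for the two methods. Section 4 gives examples showing that the analysis of the triangle section method is sharp, and Section 5 concludes.

## 2 Interval and range of uncertainty

Let $f$ be continuous and convex on $[0,1]$. Throughout we assume that $f(0)$ and $f(1)$ are known, and that the lowest known value is attained at an interior point $M$. This is the situation of [2, Section 3.2], and further evaluations preserve it. We call the evaluated points, with their values, a *configuration*. *Time $k$* is the moment after $k$ further evaluations.

We measure function values from $f(M)$, and positions by their distance $x$ from $M$. Each of the two sides of $M$ is described by three numbers:

- the distance $a$ to the nearest evaluated point;
- the *chord slope* $s\ge0$, so that the value at that point is $as$;
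- the *outer slope* $S\ge s$, which is the absolute slope of the next chord outwards. We put $S=\infty$ if there is no next chord.

Let $t$ and $T$ be the chord slope and outer slope of the opposite side. For $0<x<a$, convexity allows exactly the values between $\max\{-tx,\,S(x-u)\}$ and $sx$, with $u$ as below. The allowed points below level $0$ form a triangle with

$$\text{base } u=a\Big(1-\frac sS\Big),\qquad \text{height } \frac{u}{1/S+1/t}. \tag{2}$$

If $S=0$ or $t=0$, no value below $0$ is possible on this side, and we set both base and height to zero.

The interval of uncertainty has length $W$, the sum of the two bases. The range of uncertainty has size $\Delta$, the larger of the two heights. In particular $f(M)-\min f\le\Delta$. If $\Delta=0$, the search stops and all later values of $W$ and $\Delta$ are zero.

The *answer* to an evaluation at $0<x<a$ is *high* if it exceeds $f(M)$. It is *low* otherwise, and then the new point becomes $M$. After a low answer, the side facing the old best point is the *inner* side and the other one is the *outer* side. The side with the larger chord slope is called *steep* and the other one *flat*. Ties are labelled arbitrarily.

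In the lower bounds we choose the answers one at a time, within the limits allowed by convexity. Any finite run obtained in this way is the run on a convex function, namely the piecewise-linear interpolant of its data.

## 3 Worst-case performance of evaluation strategies

Section 3.1 deals with strategies that reduce the interval at the golden section rate. Section 3.2 deals with the triangle section method.

### 3.1 Strategies that reduce the function domain

Let $u_{\min}\le u_{\max}$ be the two bases, and put $P=\max\{u_{\max},\,u_{\min}/\tau\}$. The four cases of the rule in [2, Section 3.1] can be combined as follows.

**Improved golden section strategy.** Evaluate on the side with the longer base, at distance $\tau^2P$ from $M$.

For $u_{\min}=0$ a separate rule is given in [2]. We keep the formula above in that case too. The interval bound in the next theorem is that of [2], and we include its proof because the range bound uses it.

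**Theorem 1.** *Start the improved golden section strategy from the points $0,x_0,1$, where $M=x_0\in\{\tau^2,\tau\}$. Then $W^k\le\tau^k$ and $\Delta^{k+n}\le28\,\tau^n\Delta^k$ for all $k,n\ge0$.*

*Proof.* We have $\tau P\le u_{\max}\le P$ and $u_{\min}\le\tau P$. After an evaluation, one base is at most $\tau^2P$. The other is at most $u_{\min}$ or at most $u_{\max}-\tau^2P$, hence at most $\tau P$. So $P^{k+1}\le\tau P^k$, where superscripts on $P$ denote time. As $P^0\le\tau$, we get $W^k\le P^k/\tau\le\tau^k$.

Each new distance $a$ either equals $\tau^2P^k$ or is at least $u_{\max}-\tau^2P^k\ge\tau^3P^k$. By induction, both distances $a$ are always at least $\tau^2P$.

Put $N=\max\{\min(S,t),\min(T,s)\}$ and $G=\min(S,T)$. Then $N\le G$, and $G$ does not increase with time. We claim that

$$\tfrac14\tau^2PN\le\Delta\le PN. \tag{3}$$

The upper bound follows from (2). For the lower bound we may assume $N=\min(S,t)>0$. If $s\le S/2$, this side has base at least $a/2\ge\tau^2P/2$, and height at least $N/2$ times its base. If $s>S/2$, then $s\ge N/2$ and $t\ge N$. Each triangle then has height at least $N/3$ times its base, so $\Delta\ge\tau PN/3$. This proves (3).

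Next we show that $G^{k+1}\le N^k/\tau^2$. This is clear if $N^k=G^k$. Otherwise $N^k=\max(s,t)$. A low answer turns $t$ into an outer slope. A high answer at $x=\tau^2P\le\tau a$ creates an outer slope of at most $as/(a-x)\le s/\tau^2$. The inequality holds in both cases.

For $n\ge1$ it follows that

$$\Delta^{k+n}\le P^{k+n}G^{k+1}\le\tau^{n-2}P^kN^k\le4\tau^{-4}\tau^n\Delta^k\le28\,\tau^n\Delta^k. \qquad\square$$

We now show that this range rate cannot be improved without giving up the interval bound. By a *deterministic method* we mean any rule that starts with $0$, $1$ and a fixed interior point $x_0$, and chooses each further point as a function of the values seen so far. It may evaluate outside the interval of uncertainty. We consider its runs on convex functions with $f(x_0)<\min\{f(0),f(1)\}$.

The proof uses two special answers. Suppose that $s,t>0$, and that the method evaluates at $0<x<a$ on a side with base $u>0$.

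- *Raising answer with parameter $\theta\in(0,1]$.* Put $y=(1-\theta)\min(x,u)$, and answer on the line through $(y,0)$ and $(a,as)$. The new outer slope is $S'=as/(a-y)\in[s,S]$, so the answer is allowed. The new base is $y$, and the new chord slope is $S'(x-y)/x\ge\theta s$. For $\theta=1$ this is linear interpolation. If $x<u$, the new chord slope is continuous in $\theta$ and tends to $0$ with $\theta$.
- *Shallow answer, for $x<u$.* Answer $-h$ with $h>0$ small. The new bases are $x-h/t$ and $u-x-h/S$, which tend to $x$ and $u-x$ as $h\to0$.

Both answers are ways of making a convex function reveal as little as a unimodal one, an idea that goes back at least to [7].

**Lemma 1.** *Suppose that a deterministic method satisfies*

$$u_{\min}\le K\tau^k\quad\text{at every time } k \text{ of every run.} \tag{4}$$

*Let $0<\theta<1$. Suppose that at time $i$ of some run, one side has base $u>0$ and chord slope $s$, and the opposite side has chord slope $t$ with $0<t\le\theta s$. Then the next evaluation has an answer after which*

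- *the first side has base at least $(1-\theta)(u-K\tau^{i+1})$ and chord slope at least $\theta s$;*
- *the opposite side has chord slope $t$, and its base is unchanged or zero.*

*Proof.* If the method does not evaluate at a distance $0<x<a$ on the first side, answer by linear interpolation. This changes no chord slope. It also changes no base, except that the opposite base may become zero.

Now let it evaluate at such a distance $x$. If $x<u$, the shallow answers and (4) show that

$$\min(x,\,u-x)\le K\tau^{i+1}.$$

If $x>u/2$, we therefore have $\min(x,u)\ge u-K\tau^{i+1}$. The raising answer with parameter $\theta$ then has the required properties.

If $x\le u/2$, answer $-tx$. This is allowed because $tx\le S(u-x)$. The inner side gets chord slope $t$ and base zero. The outer side gets chord slope at least $s$ and base

$$u-x-tx/S\ge(1-\theta)(u-x)\ge(1-\theta)(u-K\tau^{i+1}). \qquad\square$$

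**Theorem 2.** *Suppose that a deterministic method satisfies $W^k\le C\tau^k$ at every time $k$ of every run, for some constant $C$. Then for every $n\ge1$,*

$$\sup\frac{\Delta^{i+n}}{\Delta^i}\ge\tau^n,$$

*where the supremum is over all runs and all times $i$ with $\Delta^i>0$.*

*Proof.* Let $K$ be the smallest constant for which (4) holds. Then $0<K\le C$. The idea is to follow a run that almost attains $K$. From then on the method has almost no freedom left.

Choose a sequence of runs, indexed by $\nu$, and times $k=k_\nu$ such that the shorter base at time $k$ is

$$b=(1-\delta_\nu)K\tau^k,\qquad \delta_\nu\to0,\quad \delta_\nu<1-\tau.$$

Both chord slopes are positive, since $b>0$. The next evaluation must lie strictly inside one of the bases. Otherwise interpolation, or a raising answer with a small parameter, would leave both bases longer than $K\tau^{k+1}$.

Let $x$ be the distance of this evaluation from $M$. After passing to a subsequence, one of two cases holds.

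(a) $x\ge\xi b$ for a fixed $\xi>0$. We then fix an integer $\ell\ge1$ with $\tau^\ell<\xi/2$.

(b) $x/b\to0$. We then put $\ell=0$.

Fix a small $\theta>0$. Let $s$ be the chord slope of the side that is *not* being evaluated. We give a raising answer with a parameter $\theta_0$ such that the new chord slope $t$ of the evaluated side satisfies

$$t\le\theta^{\ell+n+1}s.$$

In case (a) we take $\theta_0\le\frac12$ sufficiently small. In case (b) we take $\theta_0=1$ if that suffices, and otherwise we choose $\theta_0$ so that equality holds. The evaluated side is now the flat side, and the steep side has base at least $b$.

We answer the next $\ell+n$ evaluations according to Lemma 1. Throughout, the flat chord slope equals $t$ and is at most $\theta$ times the steep one. Let $u_i$ be the steep base at time $i$, and put $z_i=u_i/(K\tau^{i-1})$. Then

$$z_{k+1}\ge1-\delta_\nu,\qquad z_{i+1}\ge(1-\theta)\,\frac{z_i-\tau^2}{\tau}.$$

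Let $o(1)$ refer to letting first $\nu\to\infty$ and then $\theta\to0$. The map $z\mapsto(z-\tau^2)/\tau$ is increasing and fixes $1$, and the number of steps is fixed. Hence $z_i\ge1-o(1)$ at all these times. In particular the bases stay positive, as Lemma 1 requires, and

$$\frac{u_{i+1}}{u_i}\ge(1-\theta)\Big(1-\frac{\tau^2}{z_i}\Big)\ge\tau-o(1). \tag{5}$$

By (2), the height of the steep triangle lies between $u_it/(1+\theta)$ and $u_it$.

We claim that at time $i=k+1+\ell$ the steep triangle is the taller one, provided that $\theta$ is small and $\nu$ is large.

In case (a), the flat base at time $k+1$ is at least $\xi b/2>K\tau^{i}$. Also $u_i\ge(1-o(1))K\tau^{i-1}>K\tau^i$. By (4), the flat base must have changed by time $i$. By Lemma 1 it is then zero.

In case (b), the flat base is zero if $\theta_0=1$. Otherwise the flat height is at most $xs$, while the steep height is at least $bt/2=b\,\theta^{n+1}s/2$. The latter is larger for large $\nu$, because $x/b\to0$. This proves the claim.

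For this $i$, inequality (5) gives

$$\frac{\Delta^{i+n}}{\Delta^i}\ge\frac{u_{i+n}}{(1+\theta)u_i}\ge\tau^n-o(1). \qquad\square$$

**Corollary 1.** *Among deterministic methods with $W^k=O(\tau^k)$ uniformly in $f$, the smallest range rate is $\tau$. It is attained by the improved golden section strategy.*

*Proof.* By Theorem 2, (1) implies $C\beta^n\ge\tau^n$ for all $n$, so $\beta\ge\tau$. Theorem 1 gives the converse. $\square$

### 3.2 The strategy that reduces the function range

The second method of [2] is the following.

**Triangle section strategy.** Evaluate at the midpoint of the base of the taller triangle. Ties may be broken arbitrarily.

We first describe the effect of one evaluation. Let $D>0$ be the height of the evaluated triangle and $d\le D$ the other height. The symbols $u,s,S$ refer to the evaluated side, and we write $r=s/t$ and $\sigma=s/S$. The next two lemmas are proved in Appendix A.

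**Lemma 2.** *A high answer has the form $\theta su/2$ with $0<\theta\le1$. Put*

$$r'=\theta r,\qquad e=\frac{(1-\sigma)(1-r')}{r+\sigma},\qquad c=\frac{1-\theta}{2+e},\qquad \mu=\frac{\theta(1+r)}{1+r'}\le1.$$

*The evaluated side gets chord slope $\theta s$, height $cD$, and a new ratio $\sigma'\le\theta$. The opposite side keeps its base and slopes, and its height becomes*

$$d\,\frac{1/T+1/s}{1/T+1/(\theta s)}\le\mu d.$$

*Moreover,*

$$\frac{1-\theta}2\le c\le\frac{1-1/r}2\quad\text{if } r'>1,\qquad c\le\frac{1-\theta}2=\frac{(1-\mu)(1+r')}2\quad\text{if } r'\le1.$$

**Lemma 3.** *A low answer has the form $-\theta tu/2$, where $\theta$ and $\eta=\theta t/S$ lie in $[0,1]$. The inner side gets chord slope $\theta t$ and outer slope $t$. The outer side gets a chord slope $s'$ with $\max(s,\theta t)\le s'\le S$. The new heights are*

$$D_{\rm out}=\frac{(\theta+\eta)(1-\eta)}{2(1+\eta)}\,D,\qquad D_{\rm in}=\frac{1-\theta}{2}\cdot\frac{1/t+1/S}{1/t+1/s'}\,D\le\frac{1-\theta}2\,D.$$

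*We have $D_{\rm out}\le\theta D/2$ if $\theta\ge\frac12$, and $D_{\rm out}\le D/4$ if $\theta<\frac12$. In both cases $D_{\rm out}D_{\rm in}\le D^2/16$.*

For the main estimate we put $\lambda=10^{1/4}$, $w=\log_2\lambda\approx0.83048$ and $v=1-w$. Define

$$F(\theta)=\lambda\,\theta^w\Big(\frac{1-\theta}2\Big)^v.$$

This function increases up to $\theta=w$ and decreases afterwards. Direct evaluation gives $F(w)\approx1.0030$, $F(2/3)\approx0.9372$ and $F(8/9)\approx0.9879$. Hence

$$F<1.004\ \text{ on } [0,1],\qquad F<0.99\ \text{ outside } [\tfrac23,\tfrac89]. \tag{6}$$

The maximum of $F$ slightly exceeds $1$, so a weighted geometric mean of the heights will not give the exact rate by itself. We also need the inequality

$$2^i+2\ge\lambda^{i+1}\qquad\text{for all integers } i\ge0. \tag{7}$$

For $i\le4$ it is checked directly, and equality holds at $i=3$. For $i\ge5$ it follows from $2^5>\lambda^6$ and $2>\lambda$.

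**Theorem 3.** *Start the triangle section strategy from any configuration with $M$ interior. Then, for all $k\ge0$ and $n\ge1$,*

$$\Delta^{k+n}\le10^{-(n-1)/4}\,\Delta^k.$$

*Proof.* As the starting configuration is arbitrary, we may take $k=0$ and $\Delta^0=1$. In this proof all heights at time $i$ are multiplied by $\lambda^i$. Let $A_i$ and $B_i$ be these scaled heights on the steep and the flat side. Let $D_i$ be their maximum and $d_i$ their minimum. We must show that $D_n\le\lambda$.

Let $\sigma_i$ be the ratio of chord slope to outer slope on the flat side, and put

$$\Psi_i=\min\big\{\sqrt{A_iB_i},\ A_i^wB_i^v\big\}.$$

Since $w>\frac12$, we have $d_i\le d_i^wD_i^v\le\Psi_i$. Also $\Psi_i=\sqrt{A_iB_i}$ if $A_i\ge B_i$.

We call time $i$ *safe* if $D_i\le\lambda$ and at least one of the following holds.

(i) $\Psi_i\le0.995$.

(ii) $\Psi_i\le1.004$, $d_i\le1$ and $\sigma_i\le\frac89$.

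(iii) $D_i\le1$ or $A_i\le\lambda/2$.

At a safe time, (iii) implies $\Psi_i\le1$, because $(\lambda/2)^w\lambda^v=1$. So every safe time has $d_i\le1$ and $\Psi_i\le1.004$.

Time $0$ is safe. Suppose that all times before $n$ are safe and that the search has not stopped. We show that time $n$ is safe. By Lemmas 2 and 3,

$$D_n\le\lambda\max\{D_{n-1}/2,\ d_{n-1}\}\le\lambda.$$

It remains to establish one of (i)–(iii).

Call a high answer *steep* if $r'>1$ and *flat* if $r'\le1$. A steep answer concerns the steep side, which remains steep. It leaves $\sigma_i$ unchanged. It multiplies $B_i$ by at most $\lambda$, and $A_i$ by at most $\frac\lambda2(1-1/r)$. In particular it does not increase $A_i^wB_i^v$.

If all answers so far are steep, then $A_n\le\lambda/2$ and (iii) holds. Otherwise, let the last answer that is not steep lead from time $p$ to time $p+1$. It is followed by $j=n-p-1$ steep answers. Below, $\theta,r,r',\sigma,e,c,\mu$ refer to this answer, and $D=D_p$, $d=d_p$. We distinguish three possibilities.

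**1. $j=0$.** We bound $A_nB_n$.

- If the answer is low, then $A_nB_n\le\lambda^2D^2/16\le10/16$.
- If it is flat and $r\le1$, then $\mu\le2\theta/(1+\theta)$. So $\mu c\le\theta(1-\theta)/(1+\theta)\le3-2\sqrt2$. As $dD\le\lambda$, we get $A_nB_n\le\lambda^3(3-2\sqrt2)<0.97$.
- If it is flat and $r>1$, then the steep triangle was the taller one, so $dD=\Psi_p^2$. Also $\mu c\le\mu(1-\mu)\le\frac14$. Hence $A_nB_n\le1.004^2\lambda^2/4<0.8$.

In each case (i) holds.

When $j\ge1$, the answer following time $p+1$ is steep, so $B_{p+1}\le A_{p+1}$. The steep side at time $p+1$ is then the outer side after a low answer, and the side that was not evaluated after a flat answer.

**2. $j\ge1$, and the answer is low with $\theta<\frac12$ or flat with $\mu<\frac12$.** Then $A_{p+1}\le\lambda D/4$ or $A_{p+1}\le\lambda d/2$, respectively. Both bounds are below $0.9$. Therefore

$$\Psi_n\le A_{p+1}^wB_{p+1}^v\le A_{p+1}<0.9,$$

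and (i) holds.

**3. $j\ge1$, and the answer is low with $\theta\ge\frac12$ or flat with $\mu\ge\frac12$.** Put $h=D/2$ for a low answer and $h=d$ for a flat answer. We claim that

$$A_n\le\lambda^{j+1}2^{-j}\theta h,\qquad B_n\le\lambda^{j+1}\frac{1-\theta}2D,\qquad \sigma_n\le\theta. \tag{8}$$

For a low answer this follows from Lemma 3. After a flat answer, the first steep answer multiplies the steep height by at most $\frac\lambda2(1-r')$. Lemma 2 therefore gives $\sigma_n\le\theta$ and

$$A_n\le\lambda^{j+1}2^{-j}(1-r')\mu d,\qquad B_n\le\lambda^{j+1}\frac{1-\theta}{2+e}D. \tag{9}$$

Here $e\ge0$ and $\theta-(1-r')\mu=r'(2\mu-1)\ge0$, so (8) follows.

From (8) we obtain

$$\Psi_n\le F(\theta)\,h^wD^v.$$

The factor $h^wD^v$ is at most $1$ for a low answer, and at most $\Psi_p$ for a flat answer. If $\theta\notin[\frac23,\frac89]$, then (6) gives $\Psi_n\le0.99\cdot1.004<0.995$, which is (i).

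So let $\frac23\le\theta\le\frac89$. Then $\sigma_n\le\frac89$. We establish (ii) in three subcases.

- *The answer is low, or time $p$ satisfies (iii).* Then $\Psi_n\le F(\theta)\le1.004$. Furthermore, either $h,D\le1$, or $h\le\lambda/2$ and $D\le\lambda$. For positive $\alpha,\gamma$ we have $\min\{\theta/\alpha,(1-\theta)/\gamma\}\le1/(\alpha+\gamma)$. Applied to (8), this gives
  $$d_n\le\frac{\lambda^{j+1}}{2^j+2}\qquad\text{or}\qquad d_n\le\frac{\lambda^{j+2}}{2^{j+1}+2},$$
  respectively. By (7), $d_n\le1$.

- *The answer is flat and time $p$ satisfies (i).* Then $d_n\le\Psi_n\le1.004\cdot0.995<1$.

- *The answer is flat and time $p$ satisfies (ii).* We show that (9) is strictly better than (8). Suppose first that $r\ge\frac1{18}$. Since $\frac23r\le r'\le1$,
  $$\frac{(1-r')\mu}{\theta}=\frac{(1+r)(1-r')}{1+r'}\le\frac{(1+r)(1-2r/3)}{1+2r/3}\le1-\frac r3\le\frac{53}{54}.$$
  So the bound on $A_n$ improves by a factor $\frac{53}{54}$.

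  Suppose next that $r<\frac1{18}$. Then the evaluated side was the flat side at time $p$, so $\sigma\le\frac89$. This gives $e\ge\frac19$, and the bound on $B_n$ improves by a factor $\frac{18}{19}$.

  Both $(53/54)^w\approx0.9846$ and $(18/19)^v\approx0.9909$ are below $0.991$. Hence $d_n\le\Psi_n\le0.991\cdot1.004^2<1$.

This completes the induction. $\square$

**Corollary 2.** *Suppose that $f(\frac12)\le\min\{f(0),f(1)\}$, and start the triangle section strategy from $0,\frac12,1$. After $n\ge1$ further evaluations,*

$$f(M)-\min f\le10^{-(n-1)/4}\,(\max f-\min f).$$

*Proof.* By (2), $\Delta^0=\max\{f(0),f(1)\}-f(\frac12)$. Now apply Theorem 3. $\square$

## 4 Worst-case examples

In this section we show that Theorem 3 is sharp. The slow behaviour occurs when one side is much steeper than the other. Table 1 shows a cycle in which the range falls only by a factor ten in four evaluations. The last evaluation of the cycle is spent on the flat side and gains almost nothing.

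| Evaluation | Side | Answer | Steep height | Flat height |
|---|---|---|---|---|
| start | | | 1 | 0 |
| 1 | steep | low, $\theta\approx4/5$ | 0.4 | 0.1 |
| 2 | steep | high, $\theta\approx0$ | 0.2 | 0.1 |
| 3 | steep | high, $\theta\approx0$ | 0.1 | 0.1 |
| 4 | flat | high, $\theta=1$ | 0.1 | 0 |

Table 1. Limiting heights in the slowest cycle of the triangle section strategy.

**Theorem 4.** *There is a continuous convex function on $[0,1]$ for which the triangle section strategy, started from $0,\frac12,1$, satisfies*

$$\limsup_{k\to\infty}\frac{\Delta^{k+4m+1}}{\Delta^k}=10^{-m}\qquad\text{for every integer } m\ge0.$$

*Proof.* We start with the values $f(0)=1$, $f(\frac12)=0$, $f(1)=2$. In what follows both chord slopes stay positive and the two heights are never equal. Call a configuration *$R$-lopsided* if the flat height is zero, the steep height is positive, and the ratio of the chord slopes is at least $R$.

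*Reaching a lopsided configuration.* Give a low answer with a small $\theta>0$. By Lemma 3, the outer height is positive and tends to zero with $\theta$, while the inner height stays bounded away from zero. The ratio of the chord slopes is at least $s/(\theta t)$. The strategy next evaluates the inner side, and we give the high answer with $\theta=1$. This removes the inner triangle and leaves the other height and both chord slopes unchanged. So for any $R$ we can reach an $R$-lopsided configuration in two evaluations.

*A cycle of length $j+2$.* Take an $R$-lopsided configuration with steep height $H$. Put $\theta_i=2^i/(2^i+1)$, and fix $j\ge0$ and $\theta\in(\theta_{j-1},\theta_j)$. We give one low answer with parameter $\theta$, then $j$ high answers with a small parameter $\varepsilon$, and finally one high answer with parameter $1$. We let $\varepsilon\to0$ and $\varepsilon^jR\to\infty$.

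By Lemma 3, the heights after the low answer, divided by $H$, tend to $\theta/2$ on the steep side and $(1-\theta)/2$ on the flat side. The outer slope of the flat side is now the former flat chord slope. After $i\le j$ high answers on the steep side, the steep chord slope is still at least $\varepsilon^iR$ times as large. By Lemma 2, the heights divided by $H$ then tend to

$$\theta\,2^{-i-1}\qquad\text{and}\qquad(1-\theta)/2.$$

By the choice of $\theta$, the first number is the larger one for $i<j$, and the second is the larger one for $i=j$. So the strategy does evaluate the steep side $j$ times and then the flat side.

The final answer leaves an $\varepsilon^jR$-lopsided configuration. If we also let $\theta\uparrow\theta_j$, its height divided by $H$ tends to

$$\frac1{2^{j+1}+2}. \tag{10}$$

The range just before the final answer, divided by $H$, has the same limit.

*Combining cycles.* Starting from $R=\varepsilon^{-2m-1}$, perform one cycle with $j=0$ and then $m$ cycles with $j=2$. Let $k$ be the time just before the last evaluation of the first cycle. By (10), the ratio $\Delta^{k+4m+1}/\Delta^k$ can be made arbitrarily close to $10^{-m}$.

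We carry out such stages one after another, using every $m$ infinitely often, with errors tending to zero. The piecewise-linear interpolants of the data form a decreasing sequence of convex functions that is bounded below. Their limit is convex and takes all the prescribed values. It is continuous, since near $0$ and $1$ the interpolants stop changing once both neighbours of $M$ are interior points. For this function the upper limit is at least $10^{-m}$, and Theorem 3 gives the reverse inequality. $\square$

**Corollary 3.** *The range rate of the triangle section strategy is $10^{-1/4}$. For every $n\ge13$, the supremum of $\Delta^{k+n}/\Delta^k$ over all $f$ and $k$ lies between $0.96\cdot10^{-(n-1)/4}$ and $10^{-(n-1)/4}$.*

*Proof.* The first statement follows from Theorems 3 and 4. For the second, write $n-1=4m+5m'$ with $m\ge0$ and $0\le m'\le3$. In the construction above, add $m'$ cycles with $j=3$ and take $R$ correspondingly larger. By (10), each of these divides the range by $18$ in the limit. It remains to note that $(\lambda^5/18)^3>0.96$. $\square$

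By Theorem 2, the triangle section strategy cannot reduce the interval at the golden section rate. Our last example shows that the length of its interval need not even tend to zero.

**Example.** Start from the same three values, so that the left triangle is the taller one, and always give a high answer. In Lemma 2, as $\theta\to0$ we have $\mu\to0$, while $c$ tends to a positive limit. So $\theta$ can be chosen at each step in such a way that the left triangle remains the taller one. The right side is then never evaluated, and $W^k\ge\frac12$ for all $k$. The evaluated points tend to $\frac12$ and have positive values. Hence the limit of the interpolants is a convex function whose only minimizer is $\frac12$.

## 5 Conclusion

We have determined the range rates of both methods of den Boef and den Hertog. The triangle section method has rate $10^{-1/4}$ and gives no guarantee that the interval shrinks to a point. The improved golden section method has rate $\tau$, and no deterministic method with the same order of interval guarantee does better. In the worst case, therefore, each method is better than the other for its own objective, and no deterministic method has both guarantees.

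All these rates concern guarantees of the form (1), which hold from every stage of the search. Theorem 2 does not exclude a better bound relative to the initial range alone. We also do not claim that the triangle section method is optimal when the interval is disregarded. It would be interesting to know the best range rate under the weaker requirement $W^k=O(\alpha^k)$ with $\alpha>\tau$, and whether Theorem 2 has an analogue for randomized methods.

## A Heights of the triangles after one evaluation

Here we prove Lemmas 2 and 3. Related formulas, in other coordinates, appear in [2, Section 3.2]. Since $D>0$, we have $t>0$ and $S>0$.

*Proof of Lemma 2.* The answer is positive and at most $su/2$, so $s>0$ and $0<\theta\le1$. Using $u=a(1-\sigma)$, the new outer slope is

$$S'=\frac{as-\theta su/2}{a-u/2}=\theta s+\frac{2s(1-\theta)}{1+\sigma}\ge s.$$

Hence $\sigma'=\theta s/S'\le\theta$. By (2), the old height is $D=ust/(s+\sigma t)$, and the new height is

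$$\frac u2\cdot\frac{t(S'-\theta s)}{S'+t}=\frac{ust(1-\theta)}{s(2-\theta+\theta\sigma)+t(1+\sigma)}.$$

Their quotient is

$$\frac{(1-\theta)(r+\sigma)}{2(r+\sigma)+(1-\sigma)(1-r')}=c.$$

The new height on the opposite side follows from (2). The factor by which it changes is increasing in $1/T$. Since $1/T\le1/t$, this factor is at most

$$\frac{1/t+1/s}{1/t+1/(\theta s)}=\mu.$$

Note also that $1-\mu=(1-\theta)/(1+r')$.

If $r'\le1$, then $e\ge0$, which gives the stated bound on $c$. If $r'>1$, then $0\ge e\ge(1-r')/r=1/r-\theta$, so

$$\frac{1-\theta}2\le c\le\frac{1-\theta}{(1-\theta)+1+1/r}.$$

The last expression is increasing in $1-\theta$, and $1-\theta\le1-1/r$. It is therefore at most $(1-1/r)/2$. $\square$

*Proof of Lemma 3.* The answer is at least $\max\{-tu/2,\,-Su/2\}$, which gives $\theta\le1$ and $\eta\le1$. The chord slope of the outer side is

$$s'=\frac{as+\theta tu/2}{a-u/2}\ge s.$$

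For finite $S$ we have $as=(a-u)S$, so $s'$ is a weighted mean of $S$ and $\theta t\le S$. For $S=\infty$ we have $s'=2s+\theta t$. In both cases $\theta t\le s'\le S$.

The inner triangle has base $(1-\theta)u/2$ and slopes $t$ and $s'$. The outer triangle has base $(1-\eta)u/2$ and slopes $S$ and $\theta t$. The formulas for the heights now follow from (2) and the identity $\theta tu=(\theta+\eta)D$.

Finally,

$$\frac{(\theta+\eta)(1-\eta)}{1+\eta}=\theta+\frac{\eta(1-2\theta-\eta)}{1+\eta}.$$

For $\theta\ge\frac12$ this is at most $\theta$. Then $D_{\rm out}\le\theta D/2$ and $D_{\rm out}D_{\rm in}\le\theta(1-\theta)D^2/4\le D^2/16$.

For $\theta<\frac12$ it is at most $\theta+(1-2\theta)^2/4=\theta^2+\frac14$. Then $D_{\rm out}\le D/4$, and

$$D_{\rm out}D_{\rm in}\le\frac{(1+4\theta^2)(1-\theta)}{16}D^2=\frac{1-\theta(1-2\theta)^2}{16}D^2\le\frac{D^2}{16}. \qquad\square$$
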